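# How Much Better Is Offline Reinforcement Learning Than Behavioral Cloning? The Minimax Rate for Every Data Composition

Claude

*Autonomous unpublished manuscript*

## Abstract

Given demonstrations of unknown quality, a learner can clone them or run offline reinforcement learning (RL) on them. For tabular problems with $S$ states, effective horizon $H$, returns bounded by one, $N$ samples and concentrability coefficient $C^*$, Kumar et al. (2022) proved that conservative offline RL has suboptimality $\tilde O(\sqrt{C^*SH/N})$. This guarantee does not improve as the data approach expert data, and the right rate for $C^*$ near $1$ has been unknown. We show that, for every $C^*\ge1$, the minimax suboptimality is

$$\Theta\left(\min\left\{1,\ \frac{SH}{N}+\sqrt{\frac{C^*SH\,\log\big(1+(C^*-1)H\big)}{N}}\right\}\right)$$

when the learner also sees $N/H$ initial states. The hidden constants are universal. Without initial states, we attain the same rate up to a factor of $\log N$. Both of our algorithms are efficient, and neither knows $C^*$. The lower bound exceeds the previous one by a factor of order $\sqrt H$ on near-expert data. We also show that the conservative algorithm of Kumar et al. can miss the optimal rate by a factor of $\sqrt S$, and we determine the worst-case advantage of offline RL over behavioral cloning up to constants.

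## 1 Introduction

Offline RL and behavioral cloning (BC) both turn a fixed dataset into a policy, but their guarantees look very different. On expert data, the error of BC decays as $1/N$ (Rajaraman et al., 2020). On data that only cover the expert, conservative offline RL has error of order $1/\sqrt N$, while BC may not converge to an optimal policy at all. Many datasets lie in between: they are mostly expert, with an unknown amount of other behavior mixed in. *How well can one learn from such data, and how much does offline RL gain over BC?*

Existing theory gives only part of the answer. Data quality is measured by a coefficient $C^*\ge1$, which equals one for expert data. With $\iota$ a polylogarithmic factor, Kumar et al. (2022, Theorems 4.1 and 4.2) bound the suboptimality of BC and of conservative offline RL by

$$(C^*-1)H+\frac{SH\iota}{N}\qquad\text{and}\qquad\sqrt{\frac{C^*SH\iota}{N}}+\frac{C^*SH\iota}{N},$$

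respectively. Up to logarithms, the first is optimal at $C^*=1$ and the second for $C^*\ge2$. Rashidinejad et al. (2021) posed the intermediate range as an open problem.

Our contribution is the minimax rate for all $C^*\ge1$. First, in the setting of Kumar et al., we multiply the leading term of their offline RL bound by $\sqrt{\min\{1,(C^*-1)H\}}$ (Theorem 4.1). The gain is polynomial. For example, when $(C^*-1)H=\sqrt{SH/N}$, both bounds above are $\tilde O((SH/N)^{1/2})$, and ours is $\tilde O((SH/N)^{3/4})$. Second, given a sample of initial states, we obtain a bound that is optimal up to a universal constant, including its logarithm (Theorems 4.2 and 4.3). Finally, we compare this rate with that of BC (Section 4.3) and with that of conservatism alone (Section 4.4).

## 2 Related Work

Rashidinejad et al. (2021) analyzed value iteration with lower confidence bounds (VI-LCB) in terms of $C^*$. Using Bernstein penalties, Kumar et al. (2022) obtained the rate $\tilde O(\sqrt{C^*SH/N})$ under the bounded-return condition of Ren et al. (2021). Li et al. (2024) obtained the corresponding rate for bounded per-step rewards, with a clipped version of $C^*$ that we do not study here. See Y. Chen et al. (2026) for a recent account. These bounds carry logarithmic gaps and have no fast rate near $C^*=1$. Zurek and Chen (2026) recently closed the logarithmic gap for a different problem, learning with a generative model in the supremum norm.

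*What is known for near-expert data?* For contextual bandits, Rashidinejad et al. (2021) showed that LCB attains the optimal rate $\sqrt{(C^*-1)S/N}+S/N$, up to logarithms, without knowing $C^*$. For Markov decision processes (MDPs), their lower bound is $\sqrt{(C^*-1)SH/N}+SH/N$ in our normalization. They conjectured, informally, that LCB with value iteration is adaptively optimal for all $C^*$. We show that adaptive optimality is possible, that their lower bound is not the right target, and that the Bernstein version of VI-LCB in Kumar et al. is not adaptively optimal. Foster et al. (2024) and Sriraman et al. (2026) study the role of the horizon in imitation from clean and noisy experts, without rewards.

Our analysis borrows several tools. Theorem 4.1 uses a monotone variance penalty in the spirit of Zhang et al. (2021), and the absorbing-state argument of Agarwal et al. (2020), which Kumar et al. and Li et al. also use. Deferring to a baseline policy is a familiar idea from safe policy improvement (Laroche et al., 2019). Theorem 4.2 uses a linear program with bounded density ratios, as in F. Chen et al. (2022) and Ozdaglar et al. (2023). The former is the closest: it also samples initial states and adapts to $C^*$, with a sample complexity that exceeds the lower bound by $\tilde O(H)$. We select among programs by penalization (Barron et al., 1999). Both proofs use the total-variance argument (Azar et al., 2013). The main new step is to confine that argument to the part of a trajectory that follows its first departure from the cloned policy.

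## 3 Problem Setup and Preliminaries

We consider an MDP with $S$ states, a finite action set, transition kernel $P$, initial distribution $\rho$ and discount $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$. Rewards lie in $[0,1]$, may be random, and have mean $r(s,a)$. We write $V^\pi,Q^\pi$ for the value functions of $\pi$, and $J(\pi)=\langle\rho,V^\pi\rangle$. Fix a deterministic optimal policy $\pi^*$, with values $V^*,Q^*$ and normalized discounted occupancy $d^*(s,a)$.

The dataset consists of $N$ independent tuples $(s_i,a_i,r_i,s_i')$. Each pair $(s_i,a_i)$ is drawn from an unknown distribution $\mu$, and the outcome $(r_i,s_i')$ is generated by the MDP. A learner returns a policy $\hat\pi$ and is judged by $\mathsf{SubOpt}(\hat\pi)=\mathbb E[J(\pi^*)-J(\hat\pi)]$.

**Condition 3.1** (Concentrability; Rashidinejad et al., 2021). $d^*(s,a)\le C^*\mu(s,a)$ for all $(s,a)$.

**Condition 3.2** (Bounded value). $V^*(s)\le1$ for all $s$.

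Condition 3.2 is weaker than the bound on every trajectory's return assumed by Kumar et al. Any MDP with rewards in $[0,1]$ satisfies it after the rewards are divided by $H$. Our results therefore also hold in that standard setting, with all rates multiplied by $H$.

**Notation.** We write $z=(s,a)$, and $n(z)$, $\hat r(z)$, $\hat P_z$ for its count and empirical model. For a function $f$ on states, $P_zf$ and $\mathrm{Var}_z(f)$ are the mean and variance of $f(s')$. We write $\sigma_z^2(f)$ for the variance of $r_i+\gamma f(s_i')$ given $(s_i,a_i)=z$. The *cloned policy* $b$ plays the most frequent action at each state, with ties broken in a fixed order. Its number of training errors is $M=\#\{i:a_i\ne b(s_i)\}$. The symbols $c$, $\lesssim$ and $\asymp$ refer to universal constants. Finally,

$$k=(C^*-1)H,\qquad L=\log(1+k),\qquad \eta=\frac{C^*SH}{N},\qquad \mathcal R=\min\Big\{1,\ \frac{SH}N+\sqrt{\eta L}\Big\}.\tag{1}$$

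## 4 Minimax Comparison of BC and Offline RL

We first give two upper bounds and a matching lower bound, and then use them to compare methods. Pseudocode is in Appendix A.

### 4.1 Sharper Performance Guarantees for Offline RL

**Guarantees for conservative RL with a cloning bonus.** A conservative method may abandon the expert's action only because the states that follow it are uncertain. We correct this with a second pass that pays a small bonus for following $b$.

Let $\iota=c_0\log(2N)$ for a large universal constant $c_0$. For $f\in[0,2]^S$, let $\hat m_z(f)$ and $\hat v_z(f)$ be the mean and variance of $r_i+\gamma f(s_i')$ under the empirical distribution of the samples at $z$. Define

$$\mathcal B_zf=\hat m_z(f)-\min_{0<\lambda\le1/6}\Big\{\lambda\hat v_z(f)+\frac{\iota}{\lambda n(z)}\Big\},\tag{2}$$

with $\mathcal B_zf=-\infty$ if $n(z)=0$. Set $\beta=\sqrt{S\iota/(M+S\iota)}$, and solve

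$$\hat V(s)=\max\big\{0,\ \min\{1,\ \max_a\mathcal B_{s,a}\hat V\}\big\},\tag{3}$$

$$W(s)=\max\big\{\hat V(s),\ \min\{2,\ (1-\gamma)\beta+\mathcal B_{s,b(s)}W\}\big\}.\tag{4}$$

Algorithm 1 plays $b(s)$ if $W(s)>\hat V(s)$, and a maximizer of $\mathcal B_{s,a}\hat V$ otherwise. It uses none of $C^*$, $\mu$ and $\rho$.

**Theorem 4.1** (Performance with a cloning bonus). *Under Conditions 3.1 and 3.2, Algorithm 1 satisfies*

$$\mathsf{SubOpt}(\hat\pi)\lesssim\sqrt{\min\{1,(C^*-1)H\}\,\frac{C^*SH\iota}{N}}+\frac{C^*SH\iota}{N}.$$

The proof is in Appendix B.2. It shows that the discounted probability of ever departing from the expert is $O(C^*HM/N+\eta\iota)$, and that estimation error is paid only after a departure. The bound is never worse than either bound of Kumar et al., up to constants, and it does not depend on the number of actions.

> **Practical Observation 4.1.** The training error of BC is enough to set how strongly tabular offline RL should favor the cloned policy. No estimate of $C^*$ is needed.

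**Guarantees for occupancy-constrained RL.** Suppose now that we also observe $N_0\ge N/H$ independent draws from $\rho$, which is one initial state per $H$ transitions. Let $\hat\rho$ be their empirical distribution. If $\rho$ is known, take $\hat\rho=\rho$. For weights $w\ge0$ supported on observed pairs, define

$$\mathcal W_\tau=\Big\{w:\ \sum_{a:\,n(s,a)>0}\frac{w(s,a)}{n(s,a)}\le\tau\ \ \forall s\Big\},\qquad \operatorname{div}w(s)=\sum_aw(s,a)-\gamma\sum_zw(z)\hat P_z(s).\tag{5}$$

Call $w$ a *flow* if $\kappa_w:=\hat\rho-\operatorname{div}w\ge0$. A flow is an occupancy measure of the empirical MDP in which mass $\kappa_w(s)$ is allowed to stop at $s$. For $j\ge1$, set

$$\tau_j=\frac{2^jH}N,\quad\eta_j=\tau_jS,\quad p_j=\min\{1,\tau_jM\},\quad\iota_j=j+\log(1+\tau_jM),\quad\varepsilon_j=\eta_j\iota_j+\sqrt{\eta_j\iota_jp_j}.\tag{6}$$

Algorithm 2 maximizes $\langle w,\hat r\rangle-2c_1\varepsilon_j$ over $1\le j\le\lceil\log_2(6N)\rceil$ and flows $w\in\mathcal W_{\tau_j}$. Here $c_1$ is the universal constant of Lemma B.11. It returns $\pi_w(a|s)\propto w(s,a)$, with an arbitrary action where $w(s,\cdot)=0$. This takes $O(\log(2N))$ linear programs and does not use $C^*$.

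**Theorem 4.2** (Performance of occupancy-constrained RL). *Under Conditions 3.1 and 3.2, and given $\hat\rho$, Algorithm 2 satisfies*

$$\mathsf{SubOpt}(\hat\pi)\lesssim\mathcal R=\min\left\{1,\ \frac{SH}{N}+\sqrt{\frac{C^*SH\log(1+(C^*-1)H)}{N}}\right\}.$$

The proof is in Appendix B.3. The constraint in (5) limits how much any one state can affect the objective. We therefore never need all confidence intervals to hold at once, which is the usual source of logarithms. The same constraint allows at most $\tau M$ mass on actions other than $b$, which gives the fast rate on near-expert data.

### 4.2 A Matching Lower Bound

**Theorem 4.3** (Lower bound for every $C^*$). *Let $S\ge3$, $\gamma\ge1/2$, $C^*\ge1$ and $N\ge1$, and suppose there are at least $\max\{2,1+\lfloor k\rfloor\}$ actions. For every learner, even one that knows $\rho$, $r$ and $C^*$, some instance satisfying Conditions 3.1 and 3.2 has $\mathsf{SubOpt}(\hat\pi)\gtrsim\mathcal R$. The rewards of this instance lie in $[0,1/H]$.*

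The proof is in Appendix B.4. In the hard instances, only the first decision matters, and it occupies a $1/H$ fraction of the expert's data. A non-expert fraction of about $C^*-1$ can therefore hide the right action among about $k=(C^*-1)H$ equally frequent wrong ones.

Two consequences follow. The slow rate $\sqrt{SH/N}$ already holds at $C^*=1+1/H$. Also, the logarithm cannot be dropped from a bound that is uniform in the number of actions: at $C^*=2$, the minimax rate is $\min\{1,\sqrt{SH\log H/N}\}$.

### 4.3 Comparison With BC

Call a learner a *cloning rule* if it uses only the pairs $(s_i,a_i)$.

**Corollary 4.1** (Minimax rate of cloning). *In the setting of Theorem 4.3, the minimax suboptimality over cloning rules is of order $\min\{1,k+SH/N\}$, and $b$ attains it.*

The proof is in Appendix B.5. The upper bound is a logarithm-free form of the BC bound of Kumar et al. The table compares the two minimax rates for $N\ge SH$, with $\epsilon=C^*-1$.

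| Data | BC | Offline RL |
|---|---|---|
| $\epsilon\le S/N$ | $SH/N$ | $SH/N$ |
| $S/N\le\epsilon\le1/H$ | $\epsilon H$ | $H\sqrt{\epsilon S/N}$ |
| $\epsilon\ge1/H$ | $1$ | $\min\{1,\sqrt{C^*SH\log(1+\epsilon H)/N}\}$ |

> **Practical Observation 4.2.** In the worst case, offline RL begins to beat BC once the data may contain more than about one non-expert transition per state. From there until $C^*=1+1/H$, its advantage is a factor of order $\sqrt{(C^*-1)N/S}$.

### 4.4 Comparison With Conservatism Alone

Could a better analysis of the existing algorithm give Theorem 4.1? The next result shows that it could not.

**Proposition 4.1** (VI-LCB is not adaptively optimal). *Fix $S\ge34$ and $\gamma=1/2$. Run the conservative algorithm of Kumar et al. (2022, Appendix B.2) with any confidence parameter $\iota_N\to\infty$ such that $\iota_N=o(N)$. For all large $N$, there is an instance with $C^*\le1+32/(S-2)$ on which its suboptimality is $\gtrsim\sqrt{S\iota_N/N}$, although $\mathcal R\lesssim1/\sqrt N$.*

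The proof is in Appendix B.6.

## 5 Discussion

We determined how the difficulty of tabular offline RL varies from expert data to poorly covered data. The transition is governed by $(C^*-1)H$, and a learner can adapt to it at no cost in rate.

Several questions remain. Our constant-factor result uses initial states, and we do not know whether the remaining logarithmic factor can be removed without them. The lower bound uses about $1+(C^*-1)H$ actions, so the logarithm may be smaller when there are few actions. Our comparisons are also worst-case and tabular. With function approximation, even the dependence on the horizon can change (Xi and Xie, 2026).

## References

- A. Agarwal, S. Kakade, L. F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. COLT, 2020.
- M. G. Azar, R. Munos, H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
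- A. Barron, L. Birgé, P. Massart. Risk bounds for model selection via penalization. *Probability Theory and Related Fields*, 1999.
- F. Chen, J. Zhang, Z. Wen. A near-optimal primal-dual method for off-policy learning in CMDP. arXiv:2207.06147, 2022.
- Y. Chen, Y. Chi, J. Fan, G. Li, Y. Wei, Y. Yan. Statistical foundations of reinforcement learning: A non-asymptotic perspective. arXiv:2610.41903, 2026.
- D. J. Foster, A. Block, D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. NeurIPS, 2024.
- A. Kumar, J. Hong, A. Singh, S. Levine. When should we prefer offline reinforcement learning over behavioral cloning? arXiv:2204.05618, 2022.
- R. Laroche, P. Trichelair, R. Tachet des Combes. Safe policy improvement with baseline bootstrapping. ICML, 2019.
- G. Li, L. Shi, Y. Chen, Y. Chi, Y. Wei. Settling the sample complexity of model-based offline reinforcement learning. *Annals of Statistics*, 2024.
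- A. Ozdaglar, S. Pattathil, J. Zhang, K. Zhang. Offline reinforcement learning via linear-programming with error-bound induced constraints. arXiv:2212.13861, 2023.
- N. Rajaraman, L. F. Yang, J. Jiao, K. Ramchandran. Toward the fundamental limits of imitation learning. NeurIPS, 2020.
- P. Rashidinejad, B. Zhu, C. Ma, J. Jiao, S. Russell. Bridging offline reinforcement learning and imitation learning: A tale of pessimism. arXiv:2103.12021, 2021.
- T. Ren, J. Li, B. Dai, S. S. Du, S. Sanghavi. Nearly horizon-free offline reinforcement learning. NeurIPS, 2021.
- V. Sriraman, P. Liu, D. Hsu, A. Block. Behavior cloning is not all you need: The optimality of on-policy distillation for noisy expert feedback. arXiv:2606.30923, 2026.
- S. Xi, T. Xie. Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation. arXiv:2612.22753, 2026.
- Z. Zhang, X. Ji, S. S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. COLT, 2021.
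- M. Zurek, Y. Chen. Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.

# Appendices

## A Pseudocode for Algorithms

**Algorithm 1: Conservative RL with a cloning bonus**

1. Compute $b$, $M$ and $\beta=\sqrt{S\iota/(M+S\iota)}$.
2. Compute the fixed point $\hat V$ of (3), and then the fixed point $W$ of (4).
3. Return $\hat\pi(s)=b(s)$ if $W(s)>\hat V(s)$, and $\hat\pi(s)\in\arg\max_a\mathcal B_{s,a}\hat V$ otherwise.

**Algorithm 2: Occupancy-constrained RL**

1. For $j=1,\dots,\lceil\log_2(6N)\rceil$, find a flow $w_j\in\mathcal W_{\tau_j}$ maximizing $\langle w,\hat r\rangle$.
2. Choose $\hat\jmath$ maximizing $\langle w_j,\hat r\rangle-2c_1\varepsilon_j$.
3. Return $\pi_{\hat w}$, where $\hat w=w_{\hat\jmath}$.

## B Proofs

### B.1 Technical Lemmas

Write $w^*(s)=Hd^*(s,\pi^*(s))$, $N_s=N\mu(s,\pi^*(s))$ and $n_s=n(s,\pi^*(s))$. "Conditioning on the pairs" means conditioning on $(s_i,a_i)_{i\le N}$. This fixes $n$, $b$ and $M$, and leaves the outcomes independent.

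**Lemma B.1** (Bernstein's inequality). *If the $X_i$ are independent and centered, $|X_i|\le B$ and $\sum_i\mathbb EX_i^2\le v$, then $\mathbb P(|\sum_iX_i|>\sqrt{2vt}+Bt)\le2e^{-t}$ for all $t>0$.*

**Lemma B.2** (Counts). *We have $w^*(s)\le C^*HN_s/N$, $\ \mathbb E[C^*HM/N]\le k$, and $\mathbb E(N_s/2-n_s)_+\le1/2$.*

*Proof.* The first claim is Condition 3.1. The policy $b$ makes no more training errors than $\pi^*$, and $\sum_s\mu(s,\pi^*(s))\ge1/C^*$. Hence $\mathbb EM\le N(1-1/C^*)$, which is the second claim. For the third, assume $N_s>0$. Apply $(y-a)_+\le y^2/(4a)$ with $y=N_s-n_s$ and $a=N_s/2$, and use $\mathrm{Var}(n_s)\le N_s$. ∎

Let $\psi(y)=3y-y^2$. On $[0,1]$ it is concave, has slope in $[1,3]$, and satisfies $0\le\psi(y)\le\min\{2,3y\}$.

**Lemma B.3** (One-step variance). *For every $f$, $\sigma_z^2(f)\le2r(z)+2\gamma\mathrm{Var}_z(f)$. If $f\in[0,1]^S$, $g\ge0$ and $g+\gamma P_zf\le1$, then*

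$$\psi(g+\gamma P_zf)\ge g+\gamma P_z\psi(f)+\gamma\mathrm{Var}_z(f).$$

*Proof.* The variance of a sum of two terms is at most twice the sum of their variances, and a reward in $[0,1]$ has variance at most its mean. For the second claim, $\psi(g+\gamma P_zf)\ge g+\psi(\gamma P_zf)\ge g+\gamma\psi(P_zf)$, and $\psi(P_zf)=P_z\psi(f)+\mathrm{Var}_z(f)$. ∎

### B.2 Proof of Theorem 4.1

For $Y\in[0,3]^n$ with mean $\bar Y$ and $\lambda\le1/6$, the map $Y\mapsto\bar Y-\frac\lambda n\sum_i(Y_i-\bar Y)^2$ has partial derivatives $(1-2\lambda(Y_i-\bar Y))/n$. These are nonnegative and sum to one. Thus $\mathcal B_z$ is $\gamma$-Lipschitz in the supremum norm for observed $z$. The right sides of (3) and (4) are therefore contractions, and the fixed points exist and are unique. We assume $S\le N$, since otherwise the theorem is trivial.

#### B.2.1 Concentration

**Lemma B.4.** *With probability at least $1-1/N$, we have $n_s\ge N_s/2$ whenever $N_s\ge\iota$, and for every observed $z$ and $f\in\{\hat V,W\}$,*

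$$0\le r(z)+\gamma P_zf-\mathcal B_zf\lesssim\sqrt{\frac{\sigma_z^2(f)\iota}{n(z)}}+\frac{\iota}{n(z)}.$$

*Proof.* By the Chernoff bound, the first claim fails with probability at most $Se^{-\iota/8}\le1/(2N)$.

Condition on the pairs. Fix an observed $z=(s,a)$, and write $n=n(z)$ and $\ell=10\log(2N)$. For a fixed $f\in[0,2]^S$, let $Y_i=r_i+\gamma f(s_i')$ have mean $m$ and variance $\sigma^2$. Apply Lemma B.1 to $Y_i$ and to $(Y_i-m)^2$, whose variance is at most $9\sigma^2$. Since $(\hat m-m)^2\le3|\hat m-m|$, with probability at least $1-4e^{-\ell}$,

$$|\hat m-m|+|\hat v-\sigma^2|\lesssim\sqrt{\sigma^2\ell/n}+\ell/n.\tag{7}$$

To extend (7) to $\hat V$ and $W$, take $(u,u')\in[0,1]\times[0,2]$. Let $V_u$ solve (3) with the equation at $s$ replaced by $V_u(s)=u$. Let $W_{u,u'}$ solve (4) with $V_u$ in place of $\hat V$ and the equation at $s$ replaced by $W_{u,u'}(s)=u'$. These functions do not depend on the outcomes at $s$. By contraction, they are $1$-Lipschitz in $(u,u')$ for the supremum norms. By uniqueness, they equal $\hat V$ and $W$ at $(u,u')=(\hat V(s),W(s))$.

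Apply (7) to both functions on a grid of mesh $1/N$, for every observed $z$. The failure probability is at most $8N(N+1)(2N+1)e^{-\ell}\le1/(2N)$. Moving $f$ by $1/N$ changes $m,\hat m,\sigma^2,\hat v$ by $O(1/N)$. So (7) holds for $\hat V$ and $W$ with a larger constant.

Inequality (7) implies $\sigma^2+\ell/n\asymp\hat v+\ell/n$. The penalty in (2) lies between $\sqrt{\hat v\iota/n}+3\iota/n$ and $2\sqrt{\hat v\iota/n}+12\iota/n$. For large $c_0$ it therefore exceeds $|\hat m-m|$, and both inequalities follow. ∎

We work on this event for the rest of the proof.

#### B.2.2 Pessimism Guarantee

Define $D=\{s:W(s)=\hat V(s)\}$ and $D^*=\{s:b(s)\ne\pi^*(s)\}$.

**Lemma B.5.** *$\hat V\le V^*$ and $\hat V\le W\le V^{\hat\pi}+\beta$.*

*Proof.* If $a$ maximizes $\mathcal B_{s,a}\hat V$, then $\hat V(s)\le r(s,a)+\gamma P_{s,a}\hat V$. This is trivial when $\hat V(s)=0$, and otherwise follows from Lemma B.4. Iterating gives $\hat V\le V^*$.

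By definition $W\ge\hat V$. With $z=(s,\hat\pi(s))$, we claim that $W(s)\le(1-\gamma)\beta+r(z)+\gamma P_zW$. On $D$ this follows from the previous paragraph. Off $D$ it follows from (4) and Lemma B.4. Iterating gives $W\le V^{\hat\pi}+\beta$. ∎

For the rest of Appendix B.2, the quantities $r,P,\sigma^2$ at a state refer to the action of $\pi^*$. We consider only states with $w^*(s)>0$. Put

$$\delta_f(s)=c\Big(\sqrt{\sigma_s^2(f)\iota/N_s}+\iota/N_s\Big)$$

for a large constant $c$. Then

$$\hat V(s)\ge r(s)+\gamma P_s\hat V-\delta_{\hat V}(s),\tag{8}$$

$$W(s)\ge(1-\gamma)\beta+r(s)+\gamma P_sW-\delta_W(s)\qquad\text{if }s\notin D^*.\tag{9}$$

Indeed, by Lemma B.5, the right sides without their $\delta$ terms are at most $1$ and $2$, respectively. If $N_s<\iota$, both inequalities are therefore trivial. Otherwise they follow from Lemma B.4, which also shows that the upper truncations in (3) and (4) do not affect these backups.

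#### B.2.3 Error After a Stopping Time

Let $(s_t)$ be a trajectory of $\pi^*$ started from $\rho$. We write $\mathbb E_*$ for expectation over it with the dataset fixed. For stopping times $T\le T'$ and any function $g$, with the convention $\gamma^\infty=0$, telescoping gives

$$\mathbb E_*\sum_{T\le t<T'}\gamma^t(g-\gamma Pg)(s_t)=\mathbb E_*\big[\gamma^Tg(s_T)-\gamma^{T'}g(s_{T'})\big].\tag{10}$$

**Lemma B.6.** *Let $f\in\{\hat V,W\}$ satisfy $f\ge r+\gamma Pf-\delta_f$ at all states visited during $[T,T')$. Then, with $p=\mathbb E_*\gamma^T$,*

$$\mathbb E_*\sum_{T\le t<T'}\gamma^t\delta_f(s_t)\lesssim\sqrt{\eta\iota p}+\eta\iota.$$

*Proof.* Let $v(s)=\mathbb E_*\sum_{T\le t<T'}\gamma^t\mathbf 1\{s_t=s\}$ and $E=\langle v,\delta_f\rangle$. Since $\psi$ is increasing and $3$-Lipschitz, Lemma B.3 applied to $f/3$ gives, on the support of $v$,

$$\psi(f/3)-\gamma P\psi(f/3)\ \ge\ \frac r3+\frac\gamma9\mathrm{Var}(f)-\delta_f\ \ge\ \frac{\sigma^2(f)}{18}-\delta_f.$$

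By (10), $\langle v,\sigma^2(f)\rangle\le18(2p+E)$. Also $v\le w^*$, so $\sum_sv(s)/N_s\le\eta$ by Lemma B.2. Cauchy–Schwarz now yields $E\lesssim\sqrt{\eta\iota(p+E)}+\eta\iota$. Solving for $E$ proves the lemma. ∎

#### B.2.4 Bound on the Probability of Departure

Let $T$ and $T^*$ be the hitting times of $D\cup D^*$ and $D^*$. Put

$$p=\mathbb E_*\gamma^T,\qquad p^*=\mathbb E_*\gamma^{T^*}\le p,\qquad\mathcal E=\sqrt{\eta\iota p}+\eta\iota.$$

By (8), (10) and Lemma B.6 with $T'=\infty$,

$$\mathbb E_*\big[\gamma^T(V^*-\hat V)(s_T)\big]\lesssim\mathcal E,\qquad\mathbb E_*\big[\gamma^{T^*}(V^*-\hat V)(s_{T^*})\big]\lesssim\mathcal E.\tag{11}$$

The policies $\hat\pi$ and $\pi^*$ agree before time $T$. By Lemma B.5,

$$J(\pi^*)-J(\hat\pi)=\mathbb E_*\big[\gamma^T(V^*-V^{\hat\pi})(s_T)\big]\le\beta p+c\mathcal E.\tag{12}$$

It remains to bound $p$. Let $G=V^*+\beta-W$. Lemma B.5 gives $0\le G\le\beta+V^*-\hat V$ everywhere, and $G\ge\beta$ on $D$. By (9), $G-\gamma PG\le\delta_W$ off $D^*$. If $T<T^*$, then $s_T\in D$. Using (10) and Lemma B.6 on $[T,T^*)$, and then (11),

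$$\beta(p-p^*)\le\mathbb E_*[\gamma^TG(s_T)]\le\mathbb E_*[\gamma^{T^*}G(s_{T^*})]+c\mathcal E\le\beta p^*+c'\mathcal E.\tag{13}$$

Let $x=C^*HM/N+\eta\iota$, so that $\beta^2=\eta\iota/x$. Every expert sample at a state of $D^*$ is counted in $M$, and $N_s\le2n_s+\iota$ for all $s$. Hence

$$p^*\le\sum_{s\in D^*}w^*(s)\le\frac{C^*H}N(2M+S\iota)\le2x.$$

Dividing (13) by $\beta$ gives $p\lesssim x+\sqrt{xp}$, so $p\lesssim\min\{1,x\}$. In particular $\beta p\lesssim\sqrt{\eta\iota p}$. Substituting into (12),

$$J(\pi^*)-J(\hat\pi)\lesssim\sqrt{\eta\iota\min\{1,C^*HM/N\}}+\eta\iota.$$

Take expectations, using Jensen's inequality and Lemma B.2. The failure event of Lemma B.4 contributes at most $1/N\le\eta$. ∎

**Note on computation.** Value iteration gives approximations $V',W'$ within $1/N$ of $\hat V,W$ in $O(H\log(2N))$ sweeps. One may then take $D=\{W'\le V'+2/N\}$, act greedily for $V'$ on $D$, and play $b$ elsewhere. This adds $O(H/N)$ to the upper bound on $W-V^{\hat\pi}$ and $O(1/N)$ to (13). Both terms are absorbed by $\mathcal E$.

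### B.3 Proof of Theorem 4.2

Condition on the pairs until the last step. Define

$$\Delta(z)=V^*(s)-Q^*(z),\qquad\nu(z)=\hat r(z)+\gamma\hat P_zV^*-Q^*(z),\qquad\sigma^2(z)=\sigma_z^2(V^*)\le1.$$

For a flow $w$, let $\Phi(w)=\langle w,\Delta\rangle+\langle\kappa_w,V^*\rangle\ge0$. This is the value that $w$ loses through suboptimal actions and through stopping. Expanding the definitions gives

$$\langle w,\hat r\rangle=\langle\hat\rho,V^*\rangle-\Phi(w)+\langle w,\nu\rangle.\tag{14}$$

We show that $\Phi$ controls the true suboptimality, that some feasible flow has small $\Phi$, and that the noise term in (14) varies little between good flows.

#### B.3.1 Uniform Concentration

**Lemma B.7.** *There is a random variable $\Xi\ge0$, with $\mathbb P(\Xi>304\ell)\le4(10+5M/S)^Se^{-\ell}$ for all $\ell>0$, such that for all $\tau>0$, $w\in\mathcal W_\tau$ and $f\in[0,2]^S$,*

$$\Big|\sum_zw(z)(\hat P_z-P_z)f\Big|\le\frac1{18}\sum_zw(z)\mathrm{Var}_z(f)+\tau\Xi,\qquad|\langle\hat\rho-\rho,f\rangle|\le\frac1{18}\mathrm{Var}_\rho(f)+\frac HN\Xi.$$

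*Proof.* Call a set $X$ of observed pairs a *selection* if it has at most one pair per state. If $b$ makes $M_s$ errors at $s$, then at most $1+M_s$ actions are observed there. So there are at most $\prod_s(2+M_s)\le(2+M/S)^S$ selections. For each, put

$$\Lambda(f)=\sum_{z\in X}n(z)(\hat P_z-P_z)f,\qquad\Gamma(f)=\sum_{z\in X}n(z)\mathrm{Var}_z(f).$$

If $\rho$ is sampled, include one further pair, $\Lambda(f)=N_0\langle\hat\rho-\rho,f\rangle$ and $\Gamma(f)=N_0\mathrm{Var}_\rho(f)$. Let $\Xi$ be the supremum of $|\Lambda(f)|-\Gamma(f)/18$ over all these $(\Lambda,\Gamma)$ and all $f\in[0,2]^S$. The set $\mathcal W_\tau$ is the convex hull of the vectors $\tau n\mathbf 1_X$, and $1/N_0\le H/N$. This gives the two displayed inequalities.

For the tail bound, fix $(\Lambda,\Gamma)$ and consider the norm $\|f\|=\max\{\|f\|_\infty,\sqrt{\Gamma(f)/\ell}\}$ on $\mathbb R^S$. By the volume argument, its unit ball contains a $1/2$-net of at most $5^S$ points. At each of them, Lemma B.1 gives $|\Lambda(f)|\le4\ell$ with probability at least $1-2e^{-\ell}$. If this holds on the whole net, linearity gives $|\Lambda(f)|\le8\ell\|f\|$ for all $f$. For $f\in[0,2]^S$, it follows that

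$$|\Lambda(f)|\le16\ell+8\sqrt{\ell\Gamma(f)}\le\Gamma(f)/18+304\ell.$$

A union bound finishes the proof. ∎

In the next three lemmas, $\tau\ge H/N$.

**Lemma B.8.** *Let $w\in\mathcal W_\tau$ and $f\in[0,1]^S$. Let $g\ge0$ satisfy $g(z)+\gamma P_zf\le f(s)$ for all $z=(s,a)$ in the support of $w$. Then*

$$\sum_zw(z)\Big(g(z)+\frac\gamma2\mathrm{Var}_z(f)\Big)\le\langle\operatorname{div}w,\psi(f)\rangle+\tau\Xi,\qquad\langle\hat\rho,\psi(f)\rangle\le3\langle\rho,f\rangle+\tau\Xi.$$

*Proof.* Lemma B.3 gives $g(z)+\gamma\mathrm{Var}_z(f)\le\psi(f(s))-\gamma P_z\psi(f)$. Sum against $w$, and replace $P$ by $\hat P$ using Lemma B.7 and $\mathrm{Var}(\psi(f))\le9\mathrm{Var}(f)$. This is the first claim. In the same way,

$$\langle\hat\rho,\psi(f)\rangle\le\langle\rho,\psi(f)\rangle+\tfrac12\mathrm{Var}_\rho(f)+\tau\Xi\le\psi(\langle\rho,f\rangle)+\tau\Xi,$$

which gives the second. ∎

#### B.3.2 From Flows to Policies

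**Lemma B.9.** *Every flow $w\in\mathcal W_\tau$ satisfies $J(\pi^*)-J(\pi_w)\le3\Phi(w)+2\tau\Xi$.*

*Proof.* Let $G=V^*-V^{\pi_w}$ and $\phi(y)=y+y^2$. On $[0,1]$, $\phi$ is convex and $3$-Lipschitz, and $\phi(P_zG)=P_z\phi(G)-\mathrm{Var}_z(G)$. The value $G(s)$ is the $\pi_w$-average of $\Delta(z)+\gamma P_zG=V^*(s)-Q^{\pi_w}(z)\in[0,1]$. Hence

$$\phi(G(s))\le\sum_a\pi_w(a|s)\big[3\Delta(z)+\gamma P_z\phi(G)-\gamma\mathrm{Var}_z(G)\big].$$

Multiply by $\sum_aw(s,a)$, sum over $s$, and apply Lemma B.7 to $\phi(G)$. The negative variance term absorbs the variance term of that lemma, leaving

$$\langle\operatorname{div}w,\phi(G)\rangle\le3\langle w,\Delta\rangle+\tau\Xi.$$

Since $\operatorname{div}w=\hat\rho-\kappa_w$ and $\phi(G)\le2V^*$, we get $\langle\hat\rho,\phi(G)\rangle\le3\Phi(w)+\tau\Xi$. Finally, by Lemma B.7,

$$\langle\rho,G\rangle\le\phi(\langle\rho,G\rangle)=\langle\rho,\phi(G)\rangle-\mathrm{Var}_\rho(G)\le\langle\hat\rho,\phi(G)\rangle+\tau\Xi.\qquad∎$$

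**Lemma B.10** (A good feasible flow). *If $\tau\ge6C^*H/N$, then some flow $w^\circ\in\mathcal W_\tau$ satisfies*

$$\Phi(w^\circ)\le\frac\tau2\sum_s(N_s/2-n_s)_++\tau\Xi.$$

*Proof.* We follow $\pi^*$ in the empirical MDP and stop any mass that exceeds the constraint. Formally, let $w^\circ$ be supported on the pairs $(s,\pi^*(s))$, indexed by $s$, and solve

$$w^\circ(s)=\min\Big\{\tau n_s,\ \hat\rho(s)+\gamma\sum_zw^\circ(z)\hat P_z(s)\Big\}.$$

A solution exists by Brouwer's theorem on $\prod_s[0,\tau n_s]$. It is a flow in $\mathcal W_\tau$. Its stopped mass $\kappa$ is supported on $F=\{s:w^\circ(s)=\tau n_s\}$, and $\Phi(w^\circ)\le\|\kappa\|_1$.

Let $h(s)=\mathbb E[\gamma^{T_F}\mid s_0=s]$, where $T_F$ is the hitting time of $F$ under $\pi^*$ in the true MDP. Put $g(s)=h(s)-\gamma P_{s,\pi^*(s)}h$. Then $0\le g\le1$, $g$ vanishes off $F$, $h=1$ on $F$, and $\langle\rho,h\rangle=\langle w^*,g\rangle$. Lemma B.8 holds for all functions simultaneously, so it applies to $h$ and gives

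$$\langle w^\circ,g\rangle\le\langle\hat\rho-\kappa,\psi(h)\rangle+\tau\Xi\le3\langle w^*,g\rangle-2\|\kappa\|_1+2\tau\Xi.$$

Thus $2\|\kappa\|_1\le\sum_{s\in F}g(s)(3w^*(s)-\tau n_s)+2\tau\Xi$. By Lemma B.2, $3w^*(s)\le\tau N_s/2$, and the claim follows. ∎

#### B.3.3 Bound on the Noise Term

**Lemma B.11.** *There are a universal constant $c_1$ and a random variable $Z\ge0$, with conditional mean $\mathbb EZ\lesssim\varepsilon_1$, such that for all $j\ge1$ and all flows $w,w'\in\mathcal W_{\tau_j}$,*

$$\tau_j\Xi\le c_1(\varepsilon_j+Z),\qquad|\langle w-w',\nu\rangle|\le\tfrac12\big(\Phi(w)+\Phi(w')\big)+c_1(\varepsilon_j+Z).$$

*Proof.* **Step 1: the size of $\Xi$.** We have $1+M/S\le(1+\tau_jM)(1+p_j/\eta_j)$ and $\log(1+y)\le\sqrt y$. Hence $\eta_j\log(1+M/S)\le\varepsilon_j$. Let

$$U_j=\tau_j\big(\Xi-304\,[S\log(10+5M/S)+4j]\big)_+.$$

Then $\tau_j\Xi\lesssim\varepsilon_j+U_j$. Integrating the tail bound of Lemma B.7 gives $\mathbb EU_j\lesssim\eta_je^{-4j}$.

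**Step 2: the variance between two flows.** Let $v=|w-w'|$. Then $v\in\mathcal W_{2\tau_j}$ and $v(z)\le\tau_jn(z)$. At each state,

$$\sum_av(s,a)\le\Big|\sum_a(w-w')(s,a)\Big|+2\sum_{a\ne b(s)}v(s,a).$$

Since $\operatorname{div}(w-w')=\kappa_{w'}-\kappa_w$, the triangle inequality gives

$$\operatorname{div}v(s)\le\kappa_w(s)+\kappa_{w'}(s)+2\sum_{a\ne b(s)}v(s,a).$$

The last term sums over $s$ to at most $2\tau_jM$. Apply Lemma B.8 to $v$ with $f=V^*$ and $g=r$, and use the first claim of Lemma B.3. This gives

$$\langle v,\sigma^2\rangle\le12(\Phi(w)+\Phi(w'))+16\tau_jM+8\tau_j\Xi.$$

The same lemmas applied to $w+w'\ge v$, whose divergence is at most $2\hat\rho$, give $\langle v,\sigma^2\rangle\le16+8\tau_j\Xi$. Together,

$$\langle v,\sigma^2\rangle\le12\big(\Phi(w)+\Phi(w')\big)+16p_j+8\tau_j\Xi.\tag{15}$$

**Step 3: pairs whose confidence interval fails.** For an observed $z$, which we suppress from the notation, $n\nu$ is a sum of $n$ independent centered variables bounded by $2$, each of variance $\sigma^2$. So $\mathbb E(n\nu)^4\le3n^2\sigma^4+4n\sigma^2\le3(n\sigma^2+1)^2$. With $t=8\iota_j$, define

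$$\zeta_z=\frac{n|\nu|}{\sqrt{n\sigma^2+1}}\ \mathbf 1\big\{n|\nu|>\sqrt{2n\sigma^2t}+2t\big\}.$$

Cauchy–Schwarz and Lemma B.1 give $\mathbb E\zeta_z^2\le3e^{-4\iota_j}=3e^{-4j}(1+\tau_jM)^{-4}$. Summing over observed pairs, set

$$A_j=\tau_j\sum_{z:\,a=b(s)}\zeta_z^2,\qquad B_j=\tau_j\sum_{z:\,a\ne b(s)}n(z)\zeta_z^2.$$

Then $\mathbb EA_j\le3\eta_je^{-4j}$ and $\mathbb EB_j\le3p_je^{-4j}$.

Let $x(z)=v(z)/n(z)$, so that $x\le\tau_j$ and $\sum_zx(z)\le2\eta_j$. By the definition of $\zeta$,

$$\langle v,|\nu|\rangle\le\sum_zx(z)\Big(\sqrt{2n\sigma^2t}+2t+\zeta_z\sqrt{n\sigma^2+1}\Big).$$

Apply Cauchy–Schwarz to the first and third terms. In the third, treat the pairs with $a\ne b(s)$ separately, using $n\sigma^2+1\le2n$. The result is

$$\langle v,|\nu|\rangle\lesssim\sqrt{(\langle v,\sigma^2\rangle+\eta_j)(\eta_j\iota_j+A_j)}+\eta_j\iota_j+\sqrt{\eta_jB_j}.$$

**Step 4: combining the bounds.** Insert (15) and Step 1, and use the AM–GM inequality:

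$$\langle v,|\nu|\rangle\le\tfrac12\big(\Phi(w)+\Phi(w')\big)+c(\varepsilon_j+Z_j),\qquad Z_j=U_j+A_j+\sqrt{p_jA_j}+\sqrt{\eta_jB_j}.$$

The variable $Z_j$ does not depend on $w$ or $w'$. Since $\eta_j\le2^j\eta_1$ and $p_j\le2^jp_1$,

$$\mathbb EZ_j\lesssim e^{-2j}\big(\eta_j+\sqrt{\eta_jp_j}\big)\le(2/e^2)^j\varepsilon_1.$$

Take $Z=\sum_jZ_j$. ∎

#### B.3.4 Completing the Proof

Either $C^*\le2$ or $L\ge\log2$. In both cases,

$$\eta\lesssim SH/N+\eta L.\tag{16}$$

If $C^*>N$, then $\eta>1$, so $\mathcal R\gtrsim1$ and there is nothing to prove. Otherwise $i=\lceil\log_2(6C^*)\rceil$ is among the indices that the algorithm tries. Let $w^\circ\in\mathcal W_{\tau_i}$ be the flow of Lemma B.10.

The choice of $(\hat\jmath,\hat w)$ and (14) give

$$\Phi(\hat w)+2c_1\varepsilon_{\hat\jmath}\le\Phi(w^\circ)+2c_1\varepsilon_i+\langle\hat w-w^\circ,\nu\rangle.$$

Apply Lemma B.11 at $j=\max\{\hat\jmath,i\}$, for which $\varepsilon_j\le\varepsilon_{\hat\jmath}+\varepsilon_i$. After rearranging,

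$$\tfrac12\Phi(\hat w)+c_1\varepsilon_{\hat\jmath}\le\tfrac32\Phi(w^\circ)+3c_1\varepsilon_i+c_1Z.$$

Lemmas B.9 and B.10, together with the bound on $\tau_j\Xi$, now yield

$$J(\pi^*)-J(\hat\pi)\lesssim\tau_i\sum_s(N_s/2-n_s)_++\varepsilon_i+Z.$$

Take expectations over the whole dataset. By Lemma B.2 and $\varepsilon_1\le\varepsilon_i$, we get $\mathsf{SubOpt}(\hat\pi)\lesssim\mathbb E\varepsilon_i$.

We have $\eta_i\le12\eta$ and $\mathbb E[\tau_iM]\le12k$. Also $i\lesssim1+L$, because $C^*\le1+k$. Jensen's inequality gives

$$\mathbb E\iota_i\lesssim1+L,\qquad\mathbb E[\iota_ip_i]\le i\min\{1,12k\}+\log(1+12k)\lesssim L.$$

Therefore $\mathsf{SubOpt}(\hat\pi)\lesssim\eta+\eta L+\sqrt{\eta L}$. Combining this with (16) and $\mathsf{SubOpt}(\hat\pi)\le1$ proves the theorem. ∎

### B.4 Proof of Theorem 4.3

**The instances.** There are $m=S-2\ge S/3$ decision states and two absorbing states. The *good* absorbing state pays $1-\gamma$ per step. The *bad* one and the decision states pay nothing. The initial distribution puts mass $p/m$ on each decision state and $1-p$ on the bad state.

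Draw $\theta$ uniformly from $\{1,\dots,K\}^m$. At decision state $x$, action $\theta_x$ leads to the good state with probability $q_1$. The other actions in $\{1,\dots,K\}$ do so with probability $q_0<q_1$. All remaining transitions lead to the bad state.

Let $\pi^*$ play $\theta_x$ at $x$ and action $1$ at the absorbing states. Then $d^*(x,\theta_x)=p/(mH)$, and $d^*$ on the absorbing states does not depend on $\theta$. A wrong action at a decision state costs at least $\gamma(q_1-q_0)$.

**Family I: hidden actions.** Suppose $k>0$. Take

$$p=\min\{1,k\},\qquad K=\max\{2,1+\lfloor k\rfloor\},\qquad q_0=\tfrac12,\qquad q_1=\tfrac12+\alpha.$$

Set $\mu(x,a)=p/(C^*mH)$ for all $a\le K$, and $\mu=d^*/C^*$ on the absorbing states. The total mass is $(1+(K-1)p/H)/C^*$. This is at most one because $(K-1)p\le k$. Put the remainder on action $1$ at the bad state. Condition 3.1 holds, and $\mu$ does not depend on $\theta$.

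We use the standard Fano argument. Fix $x$ and the other coordinates of $\theta$. Let $\mathbb P_a$ be the law of the data when $\theta_x=a$. Let $\mathbb P_0$ be the law when all $K$ actions at $x$ succeed with probability $1/2$. With $\bar n=Np/(C^*mH)$ and $\mathrm{kl}$ the binary relative entropy,

$$\mathrm{KL}(\mathbb P_a\|\mathbb P_0)=\bar n\,\mathrm{kl}(\tfrac12+\alpha,\tfrac12)\le4\bar n\alpha^2.$$

Choose $\alpha^2=\min\{1/4,\ \log K/(24\bar n)\}$. Let $u$ be the probability under $\mathbb P_a$ that the learned policy plays $a$ at $x$, averaged over $a\le K$. The same average under $\mathbb P_0$ is some $u_0\le1/K$. Data processing and convexity give $\mathrm{kl}(u,u_0)\le(\log K)/6$.

On the other hand, $\mathrm{kl}(3/4,1/K)>(\log K)/6$. For $K=2$ the left side exceeds $0.13$, and for $K\ge3$ it is at least $\frac34\log K-0.57$. Hence $u<3/4$, and the suboptimality averaged over $\theta$ is at least $\gamma p\alpha/4$. Since $p\log K\ge L/2$, some $\theta$ has

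$$\mathsf{SubOpt}(\hat\pi)\gtrsim\min\{1,\ k,\ \sqrt{\eta L}\}.\tag{17}$$

**Family II: unseen states.** This is the missing-mass argument of Rajaraman et al. (2020). Take $K=2$, $q_0=0$, $q_1=1$, $\mu=d^*$ and $p=\min\{1,mH/(2N)\}$. Each decision state is absent from the data with probability at least $1-Np/(mH)\ge1/2$. In that case its optimal action is uniform given the data. So some $\theta$ has

$$\mathsf{SubOpt}(\hat\pi)\ge\gamma p/4\gtrsim\min\{1,SH/N\}.\tag{18}$$

**Combining the families.** Inequalities (17) and (18) give the theorem unless $k<\min\{1,\sqrt{\eta L}\}$. In that case $L\le k$ implies $k<\eta$, and $k<1$ implies $C^*\le2$. Then $\sqrt{\eta L}\le\eta\le2SH/N$, and (18) alone suffices. ∎

### B.5 Proof of Corollary 4.1

The policies $b$ and $\pi^*$ agree until $D^*=\{s:b(s)\ne\pi^*(s)\}$ is reached, and all values lie in $[0,1]$. Therefore

$$J(\pi^*)-J(b)\le\sum_{s\in D^*}w^*(s)\le\frac{C^*H}N\Big(2M+2\sum_s(N_s/2-n_s)_+\Big).$$

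By Lemma B.2, $\mathsf{SubOpt}(b)\le2k+\eta$. If $k<1$ then $\eta\le2SH/N$, and otherwise we use $\mathsf{SubOpt}(b)\le1$. This proves the upper bound.

For the lower bound, take Family I with $\alpha=1/2$. The pairs $(s_i,a_i)$ are independent of $\theta$, so any cloning rule errs at each decision state with probability at least $1/2$. Its average suboptimality is at least $\gamma\min\{1,k\}/4$. Combine this with (18). ∎

### B.6 Proof of Proposition 4.1

The algorithm in question starts from $\hat V_0=0$. For about $H\log N$ rounds it computes

$$\hat Q_t(z)=\hat r(z)+\gamma\hat P_z\hat V_{t-1}-\sqrt{\frac{\mathrm{Var}_{\hat P_z}(\hat V_{t-1})\iota_N}{n}}-\sqrt{\frac{\hat r(z)\iota_N}n}-\frac{\iota_N}n,$$

where $n=\max\{n(z),1\}$, and sets $\hat V_t(s)=\max\{\hat V_{t-1}(s),\max_a\hat Q_t(s,a)\}$. It returns the greedy policy for the last $\hat Q$.

Let $m=S-2$, $\epsilon=16/m$ and $u=\sqrt{\iota_N/N}$. The states are a start state $s_0$, intermediate states $x_1,\dots,x_m$, and an absorbing sink with no reward. There are two actions.

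- At $s_0$, action 1 pays nothing and moves to a uniformly random $x_i$. Action 2 pays $1/4-\sqrt m\,u/4$ and moves to the sink.
- At $x_i$, action 1 pays a Bernoulli$(1/2)$ reward and action 2 pays nothing. Both move to the sink.

Always playing action 1 is optimal and has value $1/4$. Let $\mu$ be the mixture of $d^*$, with weight $1-\epsilon$, and the point mass at $(s_0,2)$, with weight $\epsilon$. Then $C^*=1/(1-\epsilon)\le1+32/m$. So $\mathcal R\lesssim S/N+1/\sqrt N\lesssim1/\sqrt N$ for large $N$.

Let $N\to\infty$ with $m$ fixed. Unobserved pairs have negative $\hat Q$, and the sink keeps $\hat V=0$. In probability, $n(x_i,1)/N\to(1-\epsilon)/(4m)$ and $n(s_0,2)/N\to\epsilon$. Since $\iota_N\to\infty$, we also have $\hat r(x_i,1)=1/2+o_P(u)$.

For $t\ge1$, $\hat V_t(x_i)$ does not depend on $t$ and is at most $1/2-\sqrt{2m}\,u+o_P(u)$. It follows that

$$\hat Q(s_0,1)\le\frac14-\sqrt{\frac m2}\,u+o_P(u),$$

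$$\hat Q(s_0,2)\ge\frac14-\frac{\sqrt m\,u}4-\frac u{\sqrt\epsilon}-o_P(u)=\frac14-\frac{\sqrt m\,u}2-o_P(u).$$

With probability tending to one, the algorithm therefore chooses action 2 at $s_0$ and loses $\sqrt m\,u/4\gtrsim\sqrt{S\iota_N/N}$. ∎
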